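\documentclass{scrarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[british]{babel}
\usepackage{enumerate}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\rel}{\mathrm{rel}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\ES}{\mathcal{E}_{\mathcal S}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\bH}{\mathbb{H}}
\newcommand{\bV}{\mathbb{V}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\DeclareMathOperator{\gap}{gap}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

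\title{Ballistic relaxation of lifted\\ interchange and exclusion processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that the square-root speed-up of lifted random walks survives a hard-core interaction at positive density. Consider a finite abelian group with $d$ generators whose Laplacian has spectral gap $\lambda$. If every particle of the interchange process moves in a persistent direction that is refreshed at rate $\gamma$, then the $L^2$-relaxation time is of order $\max(\gamma^{-1},\lambda^{-1}\min(1,\gamma))$, with constants depending only on $d$. This is the order for a single walker, so that Aldous' spectral gap identity has a counterpart, up to constants, for the non-reversible lift of Diaconis and Miclo. For $\gamma=\sqrt\lambda$ the relaxation time drops from order $\lambda^{-1}$ to order $\lambda^{-1/2}$, which is optimal among all lifts.

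The same formula holds for the exclusion process with exchange of velocities at collisions, at densities bounded away from one, if each particle carries one sign per generator. If each particle carries a single direction, we obtain it on the tori $\Z_n^d$ with $d\neq2$, and up to a factor given by an effective resistance on general abelian groups. The proofs rest on a two-component criterion for hypocoercivity with a general test function, and on a Bochner identity for the interchange process.

\medskip
\noindent\textbf{Keywords:} Lift; interchange process; exclusion process; non-reversible; relaxation time; hypocoercivity.

\noindent\textbf{MSC Subject Classification:} 60K35, 60J27, 82C22, 20C30.
\end{abstract}

\section{Introduction}

Suppose that $G$ is a finite abelian group generated by non-zero elements $s_1,\dots,s_d$, and let $\lambda$ be the spectral gap of the Laplacian
\[
\Delta\phi(x)\ =\ \sum_{a=1}^d\bigl(\phi(x+s_a)-2\phi(x)+\phi(x-s_a)\bigr)\,.
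\]
For a Markov semigroup $(P_t)_{t\ge0}$ with invariant probability measure $\mu$, we measure the speed of convergence by the \emph{$L^2$-relaxation time}
\[
t_\rel\ =\ \inf\bigl\{t\ge0:\norm{P_tf}\le e^{-1}\norm f\text{ for all }f\in L^2_0(\mu)\bigr\}\,,
\]
where $L_0^2(\mu)$ consists of the functions with mean zero. The random walk generated by $\Delta$ has $t_\rel=1/\lambda$. It can be accelerated by \emph{lifting} \cite{DHN,CLP}: the walker is given a direction, which is refreshed at a small rate $\gamma$. Diaconis, Holmes and Neal \cite{DHN} found a square-root speed-up on the cycle, and Diaconis and Miclo \cite{DM} conjectured one for all abelian groups. Eberle and L\"orler \cite{EL26} recently proved that $\gamma=\sqrt\lambda$ indeed gives $t_\rel=O(\lambda^{-1/2})$ for fixed $d$.

Lifts are mainly applied to systems of many interacting particles, so one would like to know whether the speed-up persists there. In the reversible case, a hard-core interaction costs nothing. By Aldous' spectral gap identity, proved by Caputo, Liggett and Richthammer \cite{CLR}, the interchange and exclusion processes have the same relaxation time as one particle. For lifts this is far from evident.

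\begin{example}[A lifted shuffle]\label{ex:shuffle}
Place $n$ cards on $\Z_n$ and draw an arrow on each. At rate $1$, a card changes places with the neighbour its arrow points to, and at rate $1/n$ its arrow is redrawn at random. A card collides about $n$ times between two refreshments, and the trajectory of a single card is not a Markov process. The Poincar\'e inequality only gives $t_\rel=O(n^3)$, or $O(n^2)$ if the arrows are redrawn at rate $1$. We will see that $t_\rel$ is of order $n$.
\end{example}

The goal of this work is to determine the relaxation times of such systems. Theorem~\ref{thm:main} shows that the lifted interchange process on any finite abelian group satisfies
\begin{equation}\label{eq:main}
c\,\Theta\ \le\ t_\rel\ \le\ C\,\Theta\,,\qquad\text{where}\quad\Theta\ =\ \max\bigl(\gamma^{-1},\lambda^{-1}\min(1,\gamma)\bigr)\,,
\end{equation}
for every $\gamma>0$, with constants depending only on $d$. For the lifted exclusion process we assume that the density is bounded away from one. Then \eqref{eq:main} holds if each particle carries one sign per generator. If each particle carries a single direction, the upper bound loses at most a factor given by the largest effective resistance in $G$.

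In high dimensions, square-root speed-ups are known for Langevin dynamics with convex potentials \cite{CLW,EL24} and, in certain parameter regimes, for non-convex field theories \cite{LL,BDL}. Persistent Metropolis chains are treated in \cite{Dub}. For event-chain algorithms, in which one particle moves at a time, there are results on the harmonic chain \cite{EL25} and on one-dimensional hard spheres with restarts \cite{LK}, as well as predictions for the lifted TASEP \cite{KK,EK}. In the systems studied here all particles move simultaneously. For them we are not aware of a previous bound better than the diffusive order $1/\lambda$ at positive density.

Our starting point is the two-component approach of \cite[Section 2.3]{EL26}, which applies to Markov chains because it allows for a non-vanishing first-order collapse. It tests the dynamics against the discrete gradient of a function $g$ of the positions, and it requires this gradient to vary only by second differences of $g$. With a hard core, the gradient jumps by a \emph{first} difference whenever the particle in front is replaced. We overcome this in three steps.

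First, we allow an arbitrary test function and let the first-order collapse absorb the resulting error (Theorem~\ref{thm:criterion}). Second, a Bochner identity for the interchange process (Lemma~\ref{lem:bochner}) shows that the gradient across an edge is smooth if the contents of both endpoints are carried along together. Third, we realise each irreducible representation of the symmetric group with as few particles as possible. In that realisation contacts are rare, in a sense quantified by an effective resistance, and the gradient can be replaced by a smooth field (Theorem~\ref{thm:field}). In one dimension the error made in this step is exactly as large as the first step allows.

The results are stated in Section~\ref{sec:results} and illustrated in Section~\ref{sec:examples}. Sections~\ref{sec:proofs1} and~\ref{sec:proofs2} contain the proofs, and some standard facts are collected in Appendix~\ref{appendix}.

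\section{Lifted particle systems and their relaxation times}\label{sec:results}

\subsection{Lifted interchange and exclusion processes}\label{ssec:model}

Let $M=|G|$, and let $\Omega_N$ be the set of $N$-tuples $\xi=(x_1,\dots,x_N)$ of distinct points of $G$. The bijection $T_{i,a}$ of $\Omega_N$ moves particle $i$ to $x_i+s_a$, and moves the particle at that site, if there is one, to $x_i$. We also write $T_{i,a}$ for the operator $f\mapsto f\circ T_{i,a}$. Each particle carries a velocity $v_i=(v_i^1,\dots,v_i^d)$ in a set $V$, for which we consider two choices:
\begin{itemize}
\item \emph{axis velocities}, where $V$ consists of the $2d$ signed unit vectors of $\R^d$;
\item \emph{sign velocities}, where $V=\{-1,1\}^d$.
\end{itemize}
Let $\Pi_i$ denote the average over $v_i\in V$. The Markov chain on $\Omega_N\times V^N$ with generator
\begin{equation}\label{eq:L}
\cL\ =\ \sum_{i=1}^N\sum_{a=1}^d|v_i^a|\,\bigl(T_{i,a}^{\,v_i^a}-I\bigr)\ +\ \gamma\sum_{i=1}^N(\Pi_i-I)
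\end{equation}
leaves the uniform distribution $\mu$ invariant. For $N=1$, axis velocities and distinct $\pm s_a$, it is the lifted random walk of \cite[Section 3.1]{EL26}. For $d=1$ the two choices of $V$ coincide.

\begin{definition}
The \emph{lifted interchange process} is the chain \eqref{eq:L} with $N=M$. For $1\le N<M$, the \emph{lifted exclusion process} is obtained from \eqref{eq:L} by forgetting the labels, i.e., by restricting $\cL$ to functions that are symmetric in the pairs $(x_i,v_i)$.
\end{definition}

In the lifted exclusion process, a particle that attempts to jump to an occupied site stays put and exchanges its velocity with the blocking particle. Averaging $\cL$ over the velocities gives a multiple of the generator of the usual interchange or symmetric exclusion process. Thus both chains are lifts, in the sense of \cite{CLP}, of reversible chains with relaxation time of order $1/\lambda$.

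We denote the largest effective resistance in the Cayley graph by
\[
\varrho\ =\ \sup\Bigl\{(\max\phi-\min\phi)^2:\ \sum_{x,a}\bigl(\phi(x+s_a)-\phi(x)\bigr)^2\le1\Bigr\}\,.
\]
For the exclusion process we fix $\theta\in(0,1)$ and always assume $N\le(1-\theta)M$. Throughout, $c,C\in(0,\infty)$ are constants that depend only on $d$ and, for the exclusion process, on $\theta$.

\begin{theorem}\label{thm:main}
Let $\gamma>0$, and let $\Theta$ be as in \eqref{eq:main}.
\begin{enumerate}[(i)]
\item The lifted interchange process with axis or sign velocities satisfies $c\,\Theta\le t_\rel\le C\,\Theta$.
\item The lifted exclusion process with sign velocities satisfies $c\,\Theta\le t_\rel\le C\,\Theta$.
\item The lifted exclusion process with axis velocities satisfies $c\,\Theta\le t_\rel\le C\max(\Theta,\varrho/\gamma)$.
\end{enumerate}
\end{theorem}

The proof is given in Section~\ref{sec:proofs2}. For one lifted random walk, the upper bound $t_\rel\le C\Theta$ is proved in \cite{EL26}, and the matching lower bound is contained in (iii). So in cases (i) and (ii) the whole system relaxes as fast as one walker, up to constants.

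Let $\gap(\cL)$ be the smallest real part of an eigenvalue of $-\cL$ on $L_0^2(\mu)$. We have $\gap(\cL)\ge1/t_\rel$, and $\gap(\cL)\le\gamma$ because $\cL\sum_iv_i^1=-\gamma\sum_iv_i^1$. This yields a many-particle version of the conjecture in \cite{DM}.

\begin{corollary}
In cases (i) and (ii) with $\gamma=\sqrt\lambda$,
\[
c/\sqrt\lambda\ \le\ t_\rel\ \le\ C/\sqrt\lambda\qquad\text{and}\qquad c\sqrt\lambda\ \le\ \gap(\cL)\ \le\ \sqrt\lambda\,.
\]
\end{corollary}

\begin{remark}[Optimality]
No lift of the interchange process does better. Let $\chi$ be a character with $-\Delta\chi=\lambda\chi$, so that $|\chi(s_a)-1|\le\sqrt\lambda$. In any stationary lift, particle $1$ makes on average at most $Ct$ jumps in time $t$. Hence $f=\chi(x_1)$ satisfies $|\ip f{P_tf}|\ge1-Ct\sqrt\lambda$, and $t_\rel\ge c/\sqrt\lambda$.
\end{remark}

\begin{remark}[Limitations]
We do not track the dependence on $d$, which is linear in the one-particle bound of \cite{EL26}. We do not know whether the term $\varrho/\gamma$ in (iii) can be removed, and we obtain no ballistic bound on mixing times in total variation.
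\end{remark}

\subsection{Two-component approach with a general test function}\label{ssec:criterion}

Let $\bH=\bH^l\oplus\bH^h$ be an orthogonal decomposition of a finite-dimensional Hilbert space. Let $\Pi$ be the projection onto $\bH^l$, and write $f^h=f-\Pi f$. We consider an operator $\cL=\cA+\cS+\gamma\cR$ with
\begin{equation}\tag{A}\label{eq:A}
\cA^*=-\cA\,,\quad\Pi\cA\Pi=0\,,\quad\cS^*=\cS\le0\,,\quad\cR^*=\cR\le\Pi-I\,,\quad\cR\Pi=0\,,
\end{equation}
and set $\ES(f)=-\ip f{\cS f}$. Let $H$ be a self-adjoint operator on $\bH^l$ with quadratic form $\E(g)=\ip g{Hg}$. We assume that there are constants $m,\kappa>0$ such that
\begin{equation}\tag{B}\label{eq:B}
\E(g)\ \ge\ m\norm g^2\quad\text{and}\quad\norm{\cA g}^2+\ES(g)\ \le\ \kappa\,\E(g)\qquad\text{for all }g\in\bH^l\,.
\end{equation}
Finally, we assume that there are $\alpha,\beta\ge1$ with the following property. For every $g\in\bH^l$ there exists $\psi\in\bH^h$ such that
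\begin{equation}\tag{C}\label{eq:C}
\begin{gathered}
\cR\psi=-\psi\,,\qquad\norm\psi^2\le\kappa\,\E(g)\,,\qquad\ES(\psi)\le\kappa\norm{Hg}^2\,,\\
|\ip f{\cA\psi-Hg}|^2\ \le\ \kappa\norm{Hg}^2\bigl(\alpha\norm{f^h}^2+\beta\,\ES(f)\bigr)\qquad\text{for all }f\in\bH\,.
\end{gathered}
\end{equation}

\begin{theorem}\label{thm:criterion}
If \eqref{eq:A}, \eqref{eq:B} and \eqref{eq:C} hold, then
\[
\norm{e^{t\cL}}\ \le\ \exp\Bigl(\frac\pi2-\frac{c_\kappa\,t}{\alpha/\gamma+\gamma/m+\beta}\Bigr)\qquad\text{for all }t\ge0\,,
\]
where $c_\kappa>0$ depends only on $\kappa$.
\end{theorem}

For $\psi=-\cA g$, condition \eqref{eq:C} plays the role of condition (C2) in \cite{EL26}. Test functions that are not gradients also occur in the variational approach to hypocoercivity \cite{AAMN,CLW}. The point here is that $\beta$ enters additively. It may be as large as $m^{-1/2}$ without affecting the ballistic order.

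\subsection{Second-order estimates for the interchange process}\label{ssec:second}

It is convenient to work with generators for which the Cayley graph looks locally like $\Z^d$.

\begin{lemma}\label{lem:generators}
There is $M_0=M_0(d)$ such that for $M>M_0$, after renumbering the $s_a$, there are integers $0\le j_a\le C$ with $j_1=0$ for which the generators $e_a=s_a+j_as_1$ satisfy no relation $\sum_am_ae_a=0$ with $0<\sum_a|m_a|\le20$.
\end{lemma}

For $M\le M_0$ we set $e_a=s_a$. From now on, edges, neighbours and the word length $|z|$ refer to $e_1,\dots,e_d$.

We consider finite-dimensional orthogonal representations $\bV$ of the group of permutations of $G$. The basic example is $L^2(\Omega_N)$ with $(\sigma u)(\xi)=u(\sigma^{-1}\xi)$. There, $n_x$ denotes the indicator that $x$ is occupied. Let $\tau_{xy}$ be the transposition of $x$ and $y$, and set
\[
h_{xy}=I-\tau_{xy}\,,\qquad H=\sum_{x,a}h_{x,x+e_a}\,,\qquad\E(u)=\ip u{Hu}\,.
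\]
Note that $h_{xy}^2=2h_{xy}$ and $\tau_{xy}h_{xy}=-h_{xy}$. In Lemmas~\ref{lem:bochner} and~\ref{lem:smoothing} and Theorem~\ref{thm:field} we assume $M>M_0$.

For a straight path $l$ of two edges, or a unit square $p$, let $H_l$ and $H_p$ be the sums of $h_b$ over its edges $b$. We call two edges \emph{separated} if they are disjoint and are not opposite sides of a square.

\begin{lemma}[Bochner identity]\label{lem:bochner}
In every representation,
\[
H^2\ =\ \sum_l(H_l^2-H_l)\ +\ \sum_p(H_p^2-2H_p)\ +\sum_{(b,b')\text{ separated}}h_bh_{b'}\,,
\]
and every term on the right-hand side is non-negative definite.
\end{lemma}

Squaring a local Hamiltonian and regrouping its terms goes back to Knabe \cite{Knabe}; see \cite{BCDP} for Bochner-type identities for particle systems. The local constants above are critical, so the identity yields no spectral gap. We use it to control second differences.

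Let $q$ be the law at an independent exponential time with mean $\varrho$ of the random walk started at $0$ that crosses each edge at rate $1$. Then $\sum_zq(z)|z|^2\le C\varrho$. We define the long-range operator
\[
\Lambda\ =\ \sum_{\{x,y\}}q(x-y)\,h_{xy}\,,
\]
and let $Q$ be its spectral projection for the interval $[0,1/2]$.

\begin{lemma}[Smoothing]\label{lem:smoothing}
In every representation,
\[
\norm{u-Qu}^2\ \le\ 2\ip u{\Lambda u}\qquad\text{and}\qquad\varrho\,\E(Qu)\ \le\ 2\ip u{\Lambda u}\,.
\]
\end{lemma}

A \emph{field} is a map $F\colon G\to\bV$. Fields form a representation with $\norm F^2=\sum_x\norm{F(x)}^2$ and $(\sigma F)(\sigma x)=\sigma F(x)$, so that $\E(F)$ and $\Lambda F$ are defined. We pair a field with the gradient of $u\in\bV$ in direction $z\in G$ by
\[
J_z(u,F)\ =\ \sum_x\ip{h_{x,x+z}u}{F(x)}\,.
\]
A field with values in $L^2(\Omega_N)$ is \emph{tagged} if $n_xF(x)=F(x)$ for all $x$. We then set $F^i(\xi)=F(x_i)(\xi)$. The map $F\mapsto(F^1,\dots,F^N)$ is an equivariant isometry, and thus
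\begin{equation}\label{eq:tagged}
\sum_i\norm{F^i}^2=\norm F^2\qquad\text{and}\qquad\sum_i\E(F^i)=\E(F)\,.
\end{equation}
The following result is the core of the paper. It writes $Hg$, up to an admissible error, as the divergence of a field that is smooth even across collisions.

\begin{theorem}\label{thm:field}
Let $\bV=L^2(\Omega_M)$, or let $\bV$ be the space of symmetric functions in $L^2(\Omega_N)$ with $N\le(1-\theta)M$. For every $g\in\bV$ there are tagged $\bV$-valued fields $F_1,\dots,F_d$ with
\[
\norm{F_a}^2\le C\,\E(g)\qquad\text{and}\qquad\E(F_a)\le C\norm{Hg}^2\,,
\]
such that the error $E(u)=\ip u{Hg}-\sum_aJ_{e_a}(u,F_a)$ satisfies
\begin{equation}\label{eq:error}
E(u)^2\ \le\ C\varrho\,\E(u)\norm{Hg}^2\qquad\text{for all }u\in\bV\,.
\end{equation}
If $\bV=L^2(\Omega_M)$, then also $E(u)^2\le C\ip u{\Lambda u}\norm{Hg}^2$.
\end{theorem}

\section{Examples}\label{sec:examples}

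\begin{example}[Discrete tori]
On $\Z_n^d$ with the standard generators, $\lambda$ is of order $n^{-2}$. The relaxation time of the lifted interchange process is therefore of order $1/\gamma$ for $\gamma\le1/n$, of order $\gamma n^2$ for $1/n\le\gamma\le1$, and of order $n^2$ for $\gamma\ge1$. This covers Example~\ref{ex:shuffle}.

The lifted exclusion process with axis velocities has the same three regimes if $d\neq2$. For $d=1$ this is Theorem~\ref{thm:main}(ii), and for $d\ge3$ it follows from (iii) since $\varrho$ is bounded. For $d=2$ we have $\varrho\le C\log n$, and $\gamma=\sqrt{\log n}/n$ gives $t_\rel\le Cn\sqrt{\log n}$.
\end{example}

\begin{example}[A lattice gas with two conservation laws]
On $\Z_n$, the lifted exclusion process has the transitions ${+}0\to0{+}$ and $0{-}\to{-}0$ at rate $1$, and ${+}{-}\to{-}{+}$ at rate $2$. This is the asymmetric lattice gas of Fritz and T\'oth \cite{FT}, with velocity refreshments added. For $\gamma=1/n$ and $N\le(1-\theta)n$, all observables relax on the Euler time scale $n$.
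\end{example}

\begin{example}[Several species]
Colour the particles of the lifted interchange process and forget the labels within each colour. The resulting multi-species process is a factor of the original one. Hence $t_\rel\le C\Theta$, whatever the number of colours and their densities.
\end{example}

\section{Proofs for general results}\label{sec:proofs1}

\subsection{Proof for Section \ref{ssec:criterion}}

As in \cite[Section 2.2]{EL26}, we use Wei's theorem \cite[Theorem 1.3]{Wei}: if $\cL$ is maximally dissipative on a complex Hilbert space and $\norm{(\cL-i\omega)f}\ge\Psi\norm f$ for all $\omega\in\R$ and all $f$, then $\norm{e^{t\cL}}\le e^{\pi/2-t\Psi}$.

\begin{proof}[Proof of Theorem~\ref{thm:criterion}]
In this proof $C$ depends only on $\kappa$. By taking real and imaginary parts, the assumptions extend to the complexification, with $\kappa$ multiplied by a universal constant. Let $\zeta=(\cL-i\omega)f$ and $u=\Pi f$. The real part of $\ip f\zeta$ gives
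\begin{equation}\label{eq:dissipation}
\gamma\norm{f^h}^2+\ES(f)\ \le\ \norm\zeta\norm f\,.
\end{equation}
Let $g=(\omega^2+H)^{-1}u$, and choose $\psi$ as in \eqref{eq:C}. By the spectral theorem,
\[
\norm{Hg}\le\norm u\,,\qquad|\omega|\norm g\le m^{-1/2}\norm u\,,\qquad\max(m,\omega^2)\,\E(g)\le\norm u^2\,.
\]
We test $\zeta$ against $g$ and $\psi$:
\begin{align*}
\ip g\zeta\ &=\ -\ip{\cA g}{f^h}+\ip{\cS g}f-i\omega\ip gu\,,\\
\ip\psi\zeta\ &=\ -\ip{\cA\psi}f+\ip{\cS\psi}f-(\gamma+i\omega)\ip\psi{f^h}\,.
\end{align*}
Multiplying the first identity by $\omega$, and using \eqref{eq:B}, \eqref{eq:C} and the Cauchy--Schwarz inequality for $\ES$, we obtain
\[
\omega^2|\ip gu|+|\ip{\cA\psi}f|\ \le\ C\norm u\Bigl(m^{-1/2}\norm\zeta+(1+\gamma m^{-1/2})\norm{f^h}+\ES(f)^{1/2}\Bigr)\,.
\]
Since $\norm u^2=\omega^2\ip gu+\ip{Hg}f$, the last inequality in \eqref{eq:C} and then \eqref{eq:dissipation} yield
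\[
\norm f^2\ \le\ C\Bigl(\frac{\norm\zeta^2}m+\Bigl(\alpha+\frac{\gamma^2}m\Bigr)\norm{f^h}^2+\beta\,\ES(f)\Bigr)\ \le\ C\Bigl(\frac{\norm\zeta^2}m+L\norm\zeta\norm f\Bigr)\,,
\]
where $L=\alpha/\gamma+\gamma/m+\beta\ge m^{-1/2}$. Thus $\norm f\le CL\norm\zeta$, and Wei's theorem applies.
\end{proof}

\subsection{Proofs of the Bochner identity and the smoothing lemma}

\begin{proof}[Proof of Lemma~\ref{lem:bochner}]
Expand $H^2=\sum_{b,b'}h_bh_{b'}$. If $l$ has edges $b,b'$, then $H_l^2-H_l=h_b+h_{b'}+h_bh_{b'}+h_{b'}h_b$. Every edge lies in two straight paths, so the first sum accounts for the diagonal terms and the collinear adjacent pairs. The operator $H_p^2-2H_p$ is the sum of $h_bh_{b'}$ over the ordered pairs of distinct edges of $p$. Each perpendicular adjacent pair and each opposite pair lies in exactly one square. This proves the identity.

For disjoint edges, $h_b$ and $h_{b'}$ commute, so their product is non-negative. For the other terms we list the eigenvalues in the irreducible representations of the permutations of the three or four sites:
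\[
\begin{array}{c|ccc}
&(3)&(2,1)&(1^3)\\\hline H_l&0&1,3&4
\end{array}\qquad
\begin{array}{c|ccccc}
&(4)&(3,1)&(2,2)&(2,1,1)&(1^4)\\\hline H_p&0&2,2,4&2,6&4,6,6&8
\end{array}
\]
The entries for $(2,1)$ and $(3,1)$ are eigenvalues of graph Laplacians, and $(2,1,1)$ is $(3,1)$ tensored with the sign. In $(2,2)$, products of two disjoint transpositions act trivially, and $H_p$ reduces to $2H_l$ in $(2,1)$. Hence $H_l^2\ge H_l$ and $H_p^2\ge2H_p$.
\end{proof}

For later use we note where the local terms vanish. The kernel of $H_l^2-H_l$ comes from the trivial representation and the affine functions in $(2,1)$. The kernel of $H_p^2-2H_p$ comes from the trivial representation, the affine functions in $(3,1)$, and one vector in $(2,2)$.

\begin{proof}[Proof of Lemma~\ref{lem:smoothing}]
The first inequality holds since $\Lambda\ge0$. For distinct $x,y,w$, direct multiplication shows that
\[
h_{xy}h_{xw}+h_{xw}h_{xy}\ =\ h_{xy}+h_{xw}-h_{yw}+6\,\mathrm{Alt}\,,
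\]
where $\mathrm{Alt}\ge0$ is the antisymmetriser of the three sites. In $H\Lambda+\Lambda H$ we drop these antisymmetrisers and the products belonging to disjoint pairs. Two equal pairs contribute $4h_{xy}$, which we split between the two endpoints. With $h_{xx}=0$, this gives
\[
H\Lambda+\Lambda H\ \ge\ \sum_x\sum_{y\sim x}\sum_wq(w-x)\bigl(h_{xy}+h_{xw}-h_{yw}\bigr)\ =\ 2H-\frac2\varrho\,\Lambda\,.
\]
In the last step we used the resolvent equation $\sum_{z'\sim z}(q(z')-q(z))=q(z)/\varrho$ for $z\neq0$.

On the range of $Q$, the operators $X=QHQ$ and $Y=I-\Lambda\ge1/2$ therefore satisfy $XY+YX\le2\Lambda/\varrho$. Consequently,
\[
X\ =\ \int_0^\infty e^{-rY}(XY+YX)e^{-rY}\,dr\ \le\ \varrho^{-1}Y^{-1}\Lambda\ \le\ 2\varrho^{-1}\Lambda\,.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:field}}

The \emph{level} of an irreducible representation is the number of boxes below the first row of its Young diagram. We need the following standard facts, which hold for all $M\ge2$; see Appendix~\ref{appendix}.

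\begin{lemma}\label{lem:standard}
\begin{enumerate}[(i)]
\item In every representation, $\sum_x\norm{h_{x,x+z}u}^2\le8|z|^2\E(u)$. Moreover, $\E(u)$ and $\sum_{x,a}\norm{h_{x,x+s_a}u}^2$ agree up to a factor $C$.
\item We have $1/(2d)\le\varrho\le C\lambda^{-1/2}$ and $M\lambda\varrho\ge1$.
\item An irreducible representation of level $k\ge1$ occurs in $L^2(\Omega_k)$, and $H\ge ck\lambda$ on it.
\end{enumerate}
\end{lemma}

In the rest of this subsection, $M>M_0$. We first study the gradient of $g$ when the number of particles equals the level.

\begin{lemma}\label{lem:core}
Let $g$ lie in an irreducible subspace of level $k\ge1$ of $L^2(\Omega_k)$. Fix $a$, write $x'=x+e_a$, and set
\[
\Phi_a(x)=h_{xx'}g\qquad\text{and}\qquad F_a^\circ(x)=n_x(1-n_{x'})\Phi_a(x)\,.
\]
Then $\norm{F_a^\circ}^2\le2\E(g)$ and
\[
\ip{F_a^\circ}{\Lambda F_a^\circ}\ +\ \sum_x\norm{n_xn_{x'}\Phi_a(x)}^2\ \le\ C\varrho\,\norm{Hg}^2\,.
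\]
\end{lemma}

\begin{proof}
The first bound is clear. We drop the index $a$, write $b_x=\{x,x'\}$, and assume $\norm{Hg}=1$. For $z\neq0$ let
\begin{equation}\label{eq:sigma}
\sigma_{x,z}\ =\ \tau_{x,x+z}\,\tau_{x'y}\,,\qquad\text{where }y=x'+z\text{ if }z\neq-e_a\text{, and }y=x-e_a\text{ otherwise}\,,
\end{equation}
and let $\sigma_{x,0}$ be the identity. Then $y\notin b_x$. The permutation $\sigma_{x,z}$ is supported on $b_x\cup b_{x+z}$, and it maps $x$ to $x+z$ and $x'$ to $x'+z$. Set
\[
\delta(x,z)=\norm{\Phi(x+z)-\sigma_{x,z}\Phi(x)}\qquad\text{and}\qquad\varepsilon(z)^2=\sum_x\delta(x,z)^2\,.
\]
Let $G_x$ be the graph obtained from the Cayley graph by deleting $x$ and $x'$ and adding the edge $\{x-e_a,x+2e_a\}$. Any two neighbours of $b_x$ are joined in $G_x$ by a path of length at most $C$. Set
\[
\cD(x)\ =\ \sum_{b\text{ edge of }G_x}\norm{h_b\Phi(x)}^2\,.
\]

\emph{Step 1: Local moves.} We show that
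\begin{equation}\label{eq:local}
\varepsilon(z)\le C\quad\text{for }|z|=1\,,\qquad\text{and}\qquad\sum_x\cD(x)\le C\,.
\end{equation}
If $|z|=1$, then $b_x\cup b_{x+z}$ is a straight path or a square. The operator $h_{b_{x+z}}-\sigma_{x,z}h_{b_x}$ annihilates the kernel of the corresponding term in Lemma~\ref{lem:bochner}. Indeed, it vanishes in the trivial representation. On a function $\phi$ of the three or four sites, it gives
\[
\bigl(\phi(x+z)-\phi(x'+z)-\phi(x)+\phi(x')\bigr)\bigl(1_{x+z}-1_{x'+z}\bigr)\,,
\]
which is zero for affine $\phi$. In $(2,2)$ it vanishes since $\sigma_{x,z}=I$ and $h_{b_{x+z}}=h_{b_x}$ there. Thus $\delta(x,z)^2$ is at most a universal multiple of the quadratic form of that local term at $g$. Summing over $x$ proves the first claim.

If $b$ is separated from $b_x$, then $\norm{h_b\Phi(x)}^2=4\ip g{h_bh_{b_x}g}$, and these terms sum to at most $4$ by Lemma~\ref{lem:bochner}. The other edges $b$ of $G_x$ are the opposite edges $b_{x+w}$ with $|w|=1$, for which we take $z=-w$, and the added edge, for which we take $z=e_a$. In both cases $\tilde b=\sigma_{x,z}(b)$ is an edge separated from $b_{x+z}$, and
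\[
\norm{h_b\Phi(x)}\ =\ \norm{h_{\tilde b}\,\sigma_{x,z}\Phi(x)}\ \le\ \norm{h_{\tilde b}\Phi(x+z)}+2\delta(x,z)\,.
\]
This proves \eqref{eq:local}.

\emph{Step 2: Long moves.} Fix a geodesic from $0$ to $z\neq0$, and join sites $y,y+z\notin b_x$ by its translate. If this path meets $b_x$, reroute it in $G_x$ between its first and last visits to a neighbour of $b_x$, and erase loops. The resulting path has length at most $C|z|$, and each edge of $G_x$ is used for at most $C|z|$ values of $y$. The transposition $\tau_{y,y+z}$ is a product of transpositions along the path, each used at most twice. Hence
\begin{equation}\label{eq:long}
\norm{h_{y,y+z}\Phi(x)}^2\le C|z|\,\cD(x)\qquad\text{and}\qquad\sum_{y:\,y,y+z\notin b_x}\norm{h_{y,y+z}\Phi(x)}^2\le C|z|^2\cD(x)\,.
\end{equation}

Next, $\sigma_{x,z+w}=\pi\,\sigma_{x+z,w}\,\sigma_{x,z}$ for a permutation $\pi$ that fixes both sites of $b_{x+z+w}$. It moves at most four other sites, whose mutual distances are at most $|z|+|w|+1$. Writing $\pi$ as a product of at most three transpositions, we obtain from \eqref{eq:long} and \eqref{eq:local} that
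\[
\varepsilon(z+w)\ \le\ \varepsilon(z)+\varepsilon(w)+C\sqrt{|z|+|w|}\,.
\]
So $\varepsilon_j=\max_{|z|\le2^j}\varepsilon(z)$ satisfies $\varepsilon_{j+1}\le2\varepsilon_j+C2^{j/2}$. It follows that
\begin{equation}\label{eq:translate}
\varepsilon(z)\ \le\ C|z|\qquad\text{for all }z\in G\,.
\end{equation}

\emph{Step 3: Contacts are rare.} Let $\cN(x)=\max_{y\notin b_x}\norm{n_y\Phi(x)}^2$. We show that
\begin{equation}\label{eq:contact}
\sum_x\cN(x)\ \le\ C\varrho\,.
\end{equation}
Fix $x$, and set $\phi(y)=\norm{n_y\Phi(x)}$ for $y\notin b_x$. Since $\phi(y)=\norm{n_w\tau_{yw}\Phi(x)}$, we have $|\phi(y)-\phi(w)|\le\norm{h_{yw}\Phi(x)}$ for $y,w\notin b_x$. Extend $\phi$ to $b_x$ by the value $\phi(x-e_a)$. The extension has Dirichlet energy at most $C\cD(x)$, so $(\max\phi-\min\phi)^2\le C\varrho\,\cD(x)$. On the other hand, $\sum_yn_y=k$ implies $\min\phi^2\le k\norm{\Phi(x)}^2/(M-2)$. By Lemma~\ref{lem:standard},
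\[
\frac k{M-2}\sum_x\norm{\Phi(x)}^2\ \le\ \frac{2k\,\E(g)}{M-2}\ \le\ \frac C{M\lambda}\ \le\ C\varrho\,.
\]
Together with \eqref{eq:local}, this proves \eqref{eq:contact}.

\emph{Step 4: Conclusion.} By definition,
\[
\ip{F^\circ}{\Lambda F^\circ}\ =\ \frac12\sum_x\sum_{\{y,w\}}q(y-w)\,\norm{F^\circ(\tau_{yw}x)-\tau_{yw}F^\circ(x)}^2\,.
\]
We distinguish three kinds of pairs $\{y,w\}$.
\begin{itemize}
\item If $y,w\notin b_x$, the norm is at most $\norm{h_{yw}\Phi(x)}$.
\item For a pair $\{x',y\}$ with $y\notin b_x$, note that $\tau_{x'y}$ acts trivially where both sites are empty. Hence $\norm{h_{x'y}F^\circ(x)}\le2\norm{n_yF^\circ(x)}\le2\cN(x)^{1/2}$.
\item For a pair $\{x,x+z\}$, we have $\norm{F^\circ(x+z)-\sigma_{x,z}F^\circ(x)}\le\delta(x,z)$. By \eqref{eq:sigma} and the previous case, the norm is at most $\delta(x,z)+2\cN(x)^{1/2}$.
\end{itemize}
By \eqref{eq:local}--\eqref{eq:contact}, the sum is therefore at most $C\sum_zq(z)|z|^2+C\varrho\le C\varrho$.

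Finally, let $\pi$ be a $3$-cycle on the straight path $l=\{x,x',x''\}$, where $x''=x+2e_a$, and let $\mathrm{Alt}$ be the antisymmetriser of $l$. Then $(I+\pi+\pi^2)h_{xx'}=6\,\mathrm{Alt}$. Both $\pi^{-1}(b_x)$ and $\pi^{-2}(b_x)$ contain $x''$, and thus
\[
\norm{n_xn_{x'}\Phi(x)}\ \le\ 6\norm{\mathrm{Alt}\,g}+2\norm{n_{x''}\Phi(x)}\,.
\]
Since $12\,\mathrm{Alt}\le H_l^2-H_l$, the remaining bound follows from Lemma~\ref{lem:bochner} and \eqref{eq:contact}.
\end{proof}

For the last assertion of Theorem~\ref{thm:field}, we need that the divergence of a smooth field is bounded.

\begin{lemma}\label{lem:div}
For $\bV=L^2(\Omega_M)$ and every field $F$, we have $J_{e_a}(u,F)^2\le C\norm u^2\E(F)$.
\end{lemma}

\begin{proof}
Let $T_i$ exchange particle $i$ with the particle at $x_i-e_a$. We call this a step to the right. Then $J_{e_a}(u,F)=\ip u{\sum_i(F^i-F^i\circ T_i)}$, and
\begin{multline*}
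\Bigl\lVert\sum_i(F^i\circ T_i-F^i)\Bigr\rVert^2\ =\ \sum_{i,j}\ip{F^i\circ T_j^{-1}-F^i}{F^j\circ T_i^{-1}-F^j}\\
+\ \sum_{i\neq j}\ip{F^i}{F^j\circ T_j\circ T_i^{-1}-F^j\circ T_i^{-1}\circ T_j}\,.
\end{multline*}
The first sum is at most $2\E(F)$ by \eqref{eq:tagged}. In the second sum, the two moves commute unless $i$ is one or two sites to the right of $j$. We describe configurations by the words they show on consecutive sites. Distance two contributes
\[
F^i(jli)\bigl[F^j(ijl)-F^j(lij)\bigr]\,.
\]
Distance one contributes $F^i(l'jil)\bigl[F^j(l'ilj)-F^j(il'jl)\bigr]$. Adding and subtracting $F^j(l'ijl)$ splits this into two terms that each involve only three sites, namely
\[
F^i(jil)\bigl[F^j(ilj)-F^j(ijl)\bigr]\qquad\text{and}\qquad F^i(lji)\bigl[F^j(lij)-F^j(ilj)\bigr]\,.
\]
Each of the three expressions is summed over all windows of three sites, all distinct $i,j,l$, and all arrangements outside the window. The three brackets add up to zero, so the summand equals
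\[
\bigl[F^i(jil)-F^i(jli)\bigr]\bigl[F^j(ilj)-F^j(ijl)\bigr]+\bigl[F^i(lji)-F^i(jli)\bigr]\bigl[F^j(lij)-F^j(ilj)\bigr]\,.
\]
Every factor is a difference across one edge of the window. By the Cauchy--Schwarz inequality and \eqref{eq:tagged}, the second sum is at most $C\E(F)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:field}]
We may assume that $g$ has mean zero. It suffices to construct tagged fields that satisfy \eqref{eq:error} and
\begin{equation}\label{eq:rough}
\norm{F_a}^2\le C\,\E(g)\,,\qquad\ip{F_a}{\Lambda F_a}\le C\varrho\norm{Hg}^2\,.
\end{equation}
Indeed, tagged fields form an invariant subspace, so $QF_a$ is again tagged. By Lemma~\ref{lem:smoothing}, $\E(QF_a)\le C\norm{Hg}^2$ and
\[
J_{e_a}(u,F_a-QF_a)^2\ \le\ 2\E(u)\norm{F_a-QF_a}^2\ \le\ C\varrho\,\E(u)\norm{Hg}^2\,.
\]
So the fields $QF_a$ have the required properties. For $\bV=L^2(\Omega_M)$, Lemma~\ref{lem:div} shows that their error also satisfies $|E(u)|\le C\norm u\norm{Hg}$. We apply this bound to $u-Qu$ and \eqref{eq:error} to $Qu$. Lemma~\ref{lem:smoothing} then gives the last assertion.

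For the construction, we use that for any $u,g\in L^2(\Omega_k)$ and $1\le k\le M$, with the notation of Lemma~\ref{lem:core},
\begin{equation}\label{eq:pairing}
\ip u{Hg}\ =\ \sum_aJ_{e_a}(u,F_a^\circ)\ +\ \frac12\sum_{x,a}\ip{h_{xx'}u}{n_xn_{x'}\Phi_a(x)}\,.
\end{equation}
To see this, split $\ip u{Hg}=\frac12\sum_{x,a}\ip{h_{xx'}u}{\Phi_a(x)}$ according to the occupation of $x$ and $x'$. Empty edges do not contribute, and the two cases with one particle contribute equally.

\emph{Interchange.} Here every field is tagged. Decompose $\bV$ into an orthogonal sum of irreducible subspaces. The forms $\E$, $\Lambda$ and $J_z$ respect this decomposition, so we may treat each subspace separately. For a subspace of level $k\ge1$, choose an equivariant isometry $\iota$ into $L^2(\Omega_k)$. Let $F_a^\circ$ be the fields associated with $\iota g$, and set $F_a(x)=\iota^*F_a^\circ(x)$. Since $\iota^*$ is an equivariant contraction, Lemma~\ref{lem:core} gives \eqref{eq:rough}. Together with \eqref{eq:pairing} for $\iota u$ and $\iota g$, it also gives \eqref{eq:error}.

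\emph{Exclusion.} We identify symmetric functions with functions of subsets of $G$. All inequalities are homogeneous, so we may use counting measure. A function $\phi$ of $k$-subsets is \emph{harmonic} if $\sum_{y\notin A}\phi(A\cup\{y\})=0$ whenever $|A|=k-1$. For $|\eta|=N$, let $U\phi(\eta)=\sum_{A\subseteq\eta}\phi(A)$. We use the following classical facts, see e.g.\ \cite[Chapter 6]{CST}. For $0\le k\le\min(N,M-N)$, the harmonic functions of $k$-subsets form an irreducible representation of level $k$. Their images under $U$ are mutually orthogonal and span $\bV$, and
\begin{equation}\label{eq:U}
\norm{U\phi}^2\ =\ \binom{M-2k}{N-k}\norm\phi^2\,.
\end{equation}
Write $g=\sum_{k\ge1}U\phi_k$ accordingly. Let $g_+$ be the part with $k>(M-N)/2$. On the corresponding subspace, $H\ge c\theta M\lambda\ge c/\varrho$ by Lemma~\ref{lem:standard}. Hence
\[
\ip u{Hg_+}^2\ \le\ \E(u)\,\E(g_+)\ \le\ C\varrho\,\E(u)\norm{Hg}^2\,,
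\]
and we may assume $g_+=0$.

For $k\le(M-N)/2$, let $F_{a,k}^\circ$ be the field that Lemma~\ref{lem:core} associates with $\phi_k$. The function $F_{a,k}^\circ(x)$ vanishes on sets not containing $x$. Its value at $A\cup\{x\}$ is
\[
1_{x'\notin A}\,\bigl(\phi_k(A\cup\{x\})-\phi_k(A\cup\{x'\})\bigr)\,.
\]
This is a harmonic function of the $(k-1)$-subset $A$ of $G\setminus\{x\}$. Indeed, for $x'\notin A'$, summing over $A=A'\cup\{y\}$ gives $-\phi_k(A'\cup\{x,x'\})+\phi_k(A'\cup\{x,x'\})=0$, and for $x'\in A'$ all terms vanish.

The fields with these two properties form an invariant subspace. Apply the classical facts to $G\setminus\{x\}$ with $N-1$ particles. They show that the equivariant map $U$ sends these subspaces, for different $k$, to mutually orthogonal subspaces of tagged fields, and that it multiplies squared norms by
\[
\binom{M-2k+1}{N-k}\ =\ \frac{M-2k+1}{M-N-k+1}\binom{M-2k}{N-k}\ \le\ \frac2\theta\binom{M-2k}{N-k}\,.
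\]
By \eqref{eq:U} and Lemma~\ref{lem:core}, the fields $F_a(x)=\sum_kUF_{a,k}^\circ(x)$ satisfy \eqref{eq:rough}. If $x\in\eta$ and $x'\notin\eta$, then $F_a(x)(\eta)=h_{xx'}g(\eta)$. If both sites are occupied, then $h_{xx'}u(\eta)=0$ for every $u\in\bV$. Thus \eqref{eq:pairing} shows that $E(u)=0$.
\end{proof}

\section{Proofs for lifted particle systems}\label{sec:proofs2}

Let $\bH=L^2_0(\mu)$, restricted to symmetric functions in the case of exclusion. Let $\Pi$ be the average over all velocities, and let $\bH^l$ be its range. The generator \eqref{eq:L} equals $\cA+\cS+\gamma\cR$ with
\[
\cA=\frac12\sum_{i,a}v_i^a(T_{i,a}-T_{i,a}^{-1})\,,\qquad\cS=-\frac12\sum_{i,a}|v_i^a|(T_{i,a}-I)^*(T_{i,a}-I)\,,\qquad\cR=\sum_i(\Pi_i-I)\,,
\]
and \eqref{eq:A} holds. The variables $v_i^a$ are centred and uncorrelated. Their variance $\varsigma$ is $1/d$ for axis velocities and $1$ for sign velocities.

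For $\phi\in L^2(\Omega_N)$, the sum $\sum_i\norm{(T_{i,a}-I)\phi}^2=\sum_x\norm{n_xh_{x,x+s_a}\phi}^2$ lies between one half of $\sum_x\norm{h_{x,x+s_a}\phi}^2$ and the whole of it. By Lemma~\ref{lem:standard}(i),
\begin{equation}\label{eq:compare}
c\,\E(\phi)\ \le\ \sum_{i,a}\norm{(T_{i,a}-I)\phi}^2\ \le\ C\,\E(\phi)\,.
\end{equation}
This and Lemma~\ref{lem:standard}(iii) show that \eqref{eq:B} holds with $m=c\lambda$ and $\kappa=C$.

\subsection{Two auxiliary estimates}

The first estimate expresses how much regularity in the positions the dissipation provides.

\begin{lemma}\label{lem:dissipation}
For $f\in\bH$ and $u=\Pi f$,
\[
\E(u)\ \le\ C\bigl(\ES(f)+(\varsigma^{-1}-1)\norm{f^h}^2\bigr)\,.
\]
For the interchange process, also $\ip u{\Lambda u}\le C\bigl(\varrho\,\ES(f)+\norm{f^h}^2\bigr)$.
\end{lemma}

\begin{proof}
Let $f_{i,a}=\varsigma^{-1}\Pi(|v_i^a|f)$ be the average of $f$ over the velocities given $v_i^a\neq0$. By Jensen's inequality, $\sum_i\norm{(T_{i,a}-I)f_{i,a}}^2\le2\varsigma^{-1}\ES(f)$. For fixed $a$, the variables $\varsigma^{-1}|v_i^a|-1$ are centred and independent with variance $\varsigma^{-1}-1$. Bessel's inequality therefore gives $\sum_i\norm{f_{i,a}-u}^2\le(\varsigma^{-1}-1)\norm{f^h}^2$. Consequently, for $r\in\Z$,
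\begin{equation}\label{eq:insertion}
\sum_i\norm{(T_{i,a}^r-I)u}^2\ \le\ C\bigl(r^2\ES(f)+(\varsigma^{-1}-1)\norm{f^h}^2\bigr)\,.
\end{equation}
The first claim follows from the case $r=1$ and \eqref{eq:compare}.

Now let $N=M$, and let $r>0$ be smaller than the order of $s_a$. To transpose the particles at $x$ and $x+rs_a$, move the first one $r$ steps forward and then the second one $r-1$ steps backward. So \eqref{eq:insertion} also bounds $\sum_x\norm{h_{x,x+rs_a}u}^2$, up to a constant factor. Write a general $z$ as $\sum_ar_as_a$ with $\sum_a|r_a|$ minimal. Using $\norm{h_{xw}u}\le2\norm{h_{xy}u}+\norm{h_{yw}u}$ at most $d$ times, we obtain
\[
\sum_x\norm{h_{x,x+z}u}^2\ \le\ C\bigl(|z|^2\ES(f)+\norm{f^h}^2\bigr)\,.
\]
It remains to average over $z$ with respect to $q$.
\end{proof}

The second estimate allows us to pass between the two sets of generators.

\begin{lemma}\label{lem:additive}
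In every representation, for $z,z'\in G$,
\[
\bigl|J_{z+z'}(u,F)-J_z(u,F)-J_{z'}(u,F)\bigr|\ \le\ C(|z|+|z'|)^2\,\E(u)^{1/2}\E(F)^{1/2}\,.
\]
\end{lemma}

\begin{proof}
We may assume $z,z'\neq0$. Let $y=x+z$ and $w=y+z'$. Write $\approx$ for equality up to terms whose sum over $x$ is bounded by the right-hand side, by Lemma~\ref{lem:standard}(i) and the Cauchy--Schwarz inequality. If $w=x$, the claim follows from
\[
\ip{h_{xy}u}{F(y)}=-\ip{h_{xy}u}{(\tau_{xy}F)(x)}\approx-\ip{h_{xy}u}{F(x)}\,.
\]
Otherwise $h_{xw}=h_{xy}+\tau_{xy}h_{yw}+\tau_{xy}\tau_{yw}h_{xy}$, and hence
\begin{align*}
\ip{h_{xw}u}{F(x)}\ &=\ \ip{h_{xy}u}{F(x)}+\ip{h_{yw}u}{(\tau_{xy}F)(y)}+\ip{h_{xy}u}{(\tau_{yw}\tau_{xy}F)(w)}\\
&\approx\ \ip{h_{xy}u}{F(x)}+\ip{h_{yw}u}{F(y)}+\ip{h_{xy}u}{F(w)}\,.
\end{align*}
The last term equals $\frac12\ip{h_{xy}u}{(h_{xy}F)(w)}\approx0$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

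\begin{proof}[Upper bounds]
By \eqref{eq:B}, Lemma~\ref{lem:dissipation} and $\lambda\le4d$,
\[
\norm f^2\ \le\ C\lambda^{-1}\bigl(\ES(f)+\norm{f^h}^2\bigr)\ \le\ C\lambda^{-1}\max(1,\gamma^{-1})\ip f{-\cL f}\,.
\]
Gr\"onwall's lemma gives $t_\rel\le C\lambda^{-1}\max(1,\gamma^{-1})$. This settles the cases $\gamma\ge1$ and $M\le M_0$, so we assume $\gamma<1$ and $M>M_0$.

We verify \eqref{eq:C}. Given $g\in\bH^l$, let $F_1,\dots,F_d$ be the fields from Theorem~\ref{thm:field}. Set $\tilde F_1=F_1+\sum_{a\ge2}j_aF_a$ and $\tilde F_a=F_a$ for $a\ge2$, and define
\[
\psi(\xi,v)\ =\ \varsigma^{-1}\sum_{i,a}v_i^a\,\tilde F_a^i(\xi)\,.
\]
In the case of exclusion this function is symmetric. We have $\psi\in\bH^h$ and $\cR\psi=-\psi$. By \eqref{eq:tagged} and \eqref{eq:compare},
\[
\norm\psi^2\le C\,\E(g)\qquad\text{and}\qquad\ES(\psi)\ \le\ C\sum_{i,j,a,b}\norm{(T_{j,b}-I)\tilde F_a^i}^2\ \le\ C\norm{Hg}^2\,.
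\]
For fixed $\xi$, the function $\cA\psi$ is a quadratic form in the velocities with coefficients $(2\varsigma)^{-1}(T_{j,b}-T_{j,b}^{-1})\tilde F_a^i$. Its terms belonging to different sets $\{i,j\}$ are uncorrelated. Hence its variance is at most $C$ times the sum of the squared coefficients, and
\begin{equation}\label{eq:high}
\norm{(I-\Pi)\cA\psi}^2\ \le\ C\norm{Hg}^2\,.
\end{equation}
For $u\in\bH^l$, since the fields are tagged,
\[
\ip u{\cA\psi}\ =\ -\ip{\cA u}\psi\ =\ \frac12\sum_a\bigl(J_{s_a}(u,\tilde F_a)-J_{-s_a}(u,\tilde F_a)\bigr)\,.
\]
Recall that $e_a=s_a+j_as_1$. By a bounded number of applications of Lemma~\ref{lem:additive}, the right-hand side differs from $\sum_aJ_{e_a}(u,F_a)$ by at most $C\E(u)^{1/2}\norm{Hg}$. Combining this with \eqref{eq:high}, we obtain for $f\in\bH$ and $u=\Pi f$ that
\[
\ip f{\cA\psi-Hg}^2\ \le\ C\norm{Hg}^2\bigl(\norm{f^h}^2+\E(u)\bigr)+C\,E(u)^2\,.
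\]
We now insert Theorem~\ref{thm:field} and Lemma~\ref{lem:dissipation}. In case (i) we use the bounds involving $\Lambda$, and in cases (ii) and (iii) we use \eqref{eq:error}. This proves \eqref{eq:C} with $\kappa=C$ and $\beta=2d\varrho$, where $\alpha=1$ in cases (i) and (ii), and $\alpha=2d\varrho$ in case (iii). By Theorem~\ref{thm:criterion},
\[
t_\rel\ \le\ C\bigl(\alpha/\gamma+\gamma/\lambda+\varrho\bigr)\,.
\]
The upper bounds follow, since $\varrho\le C\lambda^{-1/2}\le C\Theta$ by Lemma~\ref{lem:standard}(ii).
\end{proof}

\begin{proof}[Lower bounds]
The eigenfunction $\sum_iv_i^1$ shows that $t_\rel\ge1/\gamma$. Let $\phi\neq0$ be real with $-\Delta\phi=\lambda\phi$. Let $u$ be a normalised multiple of $\phi(x_1)$ for the interchange process, and of $\sum_i\phi(x_i)$ for the exclusion process. Then $\sum_{x,a}h_{x,x+s_a}u=\lambda u$, so that $\norm{\cA u}^2+\ES(u)\le C\lambda$ by \eqref{eq:B} and Lemma~\ref{lem:standard}(i). Moreover,
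\[
\frac d{dt}\ip u{P_tu}=-\ip{\cA u}{(P_tu)^h}+\ip{\cS u}{P_tu}\qquad\text{and}\qquad\int_0^\infty\bigl(\gamma\norm{(P_tu)^h}^2+\ES(P_tu)\bigr)\,dt\le\frac12\,.
\]
The Cauchy--Schwarz inequality gives $1-\ip u{P_tu}\le C\sqrt{\lambda t}\,(1+\gamma^{-1/2})$. Therefore $t_\rel\ge c\lambda^{-1}\min(1,\gamma)$.
\end{proof}

\appendix
\section{Appendix}\label{appendix}

We give the short proofs of the two auxiliary lemmas.

\begin{proof}[Proof of Lemma~\ref{lem:generators}]
Let $K$ be the number of $m\in\Z^d$ with $0<\sum_a|m_a|\le20$, and let $M_0=(40K)^d$. For $M>M_0$ some generator, say $s_1$, has order larger than $40K$. Choose $j_2,\dots,j_d$ independently and uniformly in $\{0,\dots,K\}$. The relation belonging to $m$ reads
\[
\sum_{a\ge2}m_as_a+\Bigl(m_1+\sum_{a\ge2}m_aj_a\Bigr)s_1\ =\ 0\,.
\]
It is impossible if $m_2=\dots=m_d=0$. Otherwise, it holds for at most one value in $[-20K,20K]$ of the bracket, and hence with probability at most $1/(K+1)$. A union bound concludes the proof.
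\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:standard}]
(i) This is the path comparison of \cite{DSC93}. Write $\tau_{x,x+z}$ as a product of transpositions along a geodesic, each used at most twice, apply the Cauchy--Schwarz inequality, and sum over $x$. The argument works for both sets of generators, and each set consists of words of bounded length in the other.

(ii) An indicator function gives $\varrho\ge1/(2d)$, and an eigenfunction of $\Delta$ gives $\varrho\ge1/(M\lambda)$. Let $D$ be the diameter of $G$ with respect to the $s_a$. Then $\varrho\le D$, so it suffices to show $\lambda\le CD^{-2}$, cf.\ \cite{DSC94}. The $\ell^1$-ball of radius $D$ in $\Z^d$ is covered by $C$ balls of radius $\lfloor D/4\rfloor$. So every ball of this radius in $G$ contains at least $cM$ points. The distance from $0$ is thus a $1$-Lipschitz function with variance at least $cD^2$.

(iii) The first statement is Young's rule. The sum of all transpositions acts as the sum of the contents of the Young diagram \cite{DS}. If the rows have lengths $r_1=M-k\ge r_2\ge\dots$, this sum is at most $\sum_j\binom{r_j}2\le M(M-k-1)/2$. Hence $\sum_{\{x,y\}}h_{xy}\ge Mk/2$. On the other hand, $\sum_{\{x,y\}}h_{xy}\le CMD^2H$ by (i), and $D^2\le C/\lambda$.
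\end{proof}

\end{document}
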